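# An Uncertainty Principle for Fisher Information in the Multivariate Scale Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a location model, spreading out the central distribution makes Fisher information small in all directions at once. We show that this is impossible for the shape parameter of the scale model in dimension $k\ge2$. For every central distribution with finite information and no atom at the origin, elliptical or not, the shape information $\mathcal I$ satisfies $\operatorname{tr}\mathcal I^{-1}\le\big(\frac{k+2}{2k}\big)^2\operatorname{tr}\mathcal I$, and the constant is optimal.

We then study the supremum of $\operatorname{tr}\mathcal I^{-1}$ when the eigenvalues of $\mathcal I$ are at most $M$. For fixed $k$ and $M\to\infty$ it grows like $\log^2M$, with an exact constant given by a location problem on a polytope. If $k\ge3$ and $M$ is within a certain dimension-free factor of its least possible value, the supremum equals the one over spherical laws; this fails for $k=2$. Over distributions standardized in Tyler's sense, it is of order $k^2+k\log^2M$, uniformly in $k$ and $M$.

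## 1. Introduction

### 1.1 Motivation

The minimax theory of Huber (1981) starts from a distribution of least Fisher information. Ruckdeschel (2010) extends Huber's supremal definition of information to transformation models, among them the multivariate scale model with an arbitrary central distribution. His Section 7 treats two criteria: the largest eigenvalue $\bar{\mathcal I}$ and the total Cramér–Rao variance $\operatorname{tr}\mathcal I^{-1}$. By his Proposition 7.6, the latter attains its maximum on a weakly closed set, provided the information stays positive in every direction. This leaves open when the proviso holds, how large the maximum is, and which distributions approach it.

We address these questions for the shape part of the scale model. Here an *upper* bound on information forces a *lower* bound. To carry little information about the ratio of two scales, a distribution must be spread over many orders of magnitude of $|x_1/x_2|$. It is then concentrated near the coordinate hyperplanes, and so it is very informative about a shear. We determine the rate of this exchange, and give examples showing that it cannot be improved.

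### 1.2 Organization of the Paper

Section 2 fixes the model, and Section 3 gives the extremal examples. Section 4 contains the main result, Theorem 4.2. Section 5 asks when spherical laws are least favorable. Appendix A supplies an inequality for spherical harmonics, and Appendix B contains the proofs.

**Remark 1.1.** For elliptical laws the shape information is a multiple of the identity, and Tyler (1987) solved the minimax problem. See also Hallin et al. (2006) and, for recent information bounds, Delmas and Abeida (2026) and Delmas et al. (2026). Convexity extends the elliptical lower bound on $\operatorname{tr}\mathcal I$ to all distributions, but gives no upper bound on $\operatorname{tr}\mathcal I^{-1}$. Qualitatively, our results reflect the absence of an invariant probability on projective space; compare Furstenberg (1963).

## 2. Setup

### 2.1 Notation

Let $k\ge2$, and let $\mathcal S$ be the space of symmetric $k\times k$ matrices of trace zero, with $|a|^2=\operatorname{tr}a^2$. Put
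$$p=\dim\mathcal S=\frac{(k-1)(k+2)}2,\qquad \lambda_*=\frac{2k}{k+2},\qquad V_*=\frac p{\lambda_*}=\frac{(k-1)(k+2)^2}{4k}.$$
We identify quadratic forms with symmetric operators, and the diagonal matrices in $\mathcal S$ with $\mathcal A=\{t\in\mathbb R^k:\sum t_r=0\}$. The largest minus the smallest eigenvalue of $a$ is $\operatorname{osc}(a)$. The unit sphere $\mathbb S\subset\mathbb R^k$ carries the uniform probability $\sigma$, and $\|\cdot\|$ is the norm of $L_2(\sigma)$.

### 2.2 Model Definition

For $X\sim F$ on $\mathbb R^k$, the scale model consists of the laws of $\theta X$, with $\theta$ symmetric and positive definite. Its shape part is given by $\det\theta=1$. As in Ruckdeschel (2010, Example 5.6), the information at $\theta=\mathbb I_k$ in direction $a\in\mathcal S$ is
$$\mathcal I(F;a)=\sup_{\varphi\in\mathcal C^1_c}\frac{\big(\int\nabla\varphi(x)^\tau ax\,F(dx)\big)^2}{\int\varphi^2\,dF},\tag{2.1}$$
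with $0/0=0$ and $c/0=\infty$ for $c>0$. If it is finite for all $a$, the Riesz theorem makes it a quadratic form $\mathcal I(F)$ on $\mathcal S$. Its largest eigenvalue is $\bar{\mathcal I}(F)$.

**Remark 2.1.** (a) The information at $\theta$ in direction $\theta^{1/2}a\theta^{1/2}$ equals $\mathcal I(\mathcal L(\theta^{1/2}X);a)$. So results for all $F$ cover all parameter values, in the invariant metric.

(b) Nothing below changes if further bounded smooth test functions with bounded gradient are admitted, as in the cited paper.

### 2.3 The Model of Directions

Functions on $\mathbb S$ are extended to be constant on rays. For $u\in\mathbb S$ put
$$q_a(u)=u^\tau au,\qquad D_a\phi(u)=\tfrac{d}{ds}\phi(e^{sa}u)\big|_{s=0}.$$
On $\mathbb S$ we have $D_a\phi=\frac12\nabla q_a\cdot\nabla\phi$ and $\Delta_{\mathbb S}q_a=-2kq_a$. Thus a direction $U$ with smooth positive $\sigma$-density $f$ has score and information
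$$\Lambda_a=kq_a-D_af/f,\qquad \mathcal J(a)=\mathrm E\Lambda_a^2 .$$
Further, $D_aq_a=2(|au|^2-q_a^2)\ge0$. Every orthonormal basis $(a_i)$ of $\mathcal S$ satisfies $\sum a_i^2=(p/k)\mathbb I_k$ and
$$\textstyle\sum_iq_{a_i}^2=1-1/k,\qquad \sum_iD_{a_i}q_{a_i}=k-1.\tag{2.2}$$

### 2.4 Assumptions

**(F)** $F$ is a probability on $\mathbb R^k\setminus\{0\}$, and $\mathcal I(F;a)<\infty$ for all $a\in\mathcal S$.

**(S)** $\mathrm E\,XX^\tau/|X|^2=\mathbb I_k/k$.

We always assume (F), but (S) only where stated. Condition (S) is Tyler's standardization. Every law without mass on proper subspaces has an invertible linear image that satisfies it; see Dümbgen et al. (2015).

## 3. Examples

**Example 3.1 (prescribed directions).** Let $X=e^{\rho Z}U$, with $U\sim f$ as above and $Z$ an independent standard normal. The score is $\Lambda_a(U)+q_a(U)Z/\rho$, so $\mathcal I(F)\to\mathcal J$ as $\rho\to\infty$. For $f=1$ we get spherical laws with $\mathcal I(F)\to\lambda_*\mathrm{id}$ and $\operatorname{tr}\mathcal I(F)^{-1}\to V_*$.

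**Example 3.2 (a perturbation, $k=2$).** In the polar angle $\vartheta$, let $\sqrt f=c+\sqrt2\,s\cos4\vartheta$, with $s$ small and $c=\sqrt{1-s^2}$. For $a=\operatorname{diag}(1,-1)/\sqrt2$,
$$\Lambda_a\sqrt f=(\sqrt2c-3s)\cos2\vartheta+5s\cos6\vartheta .$$
The unit off-diagonal direction gives $(\sqrt2c+3s)\sin2\vartheta+5s\sin6\vartheta$. Hence $\mathcal J$ has eigenvalues $1+16s^2\mp3\sqrt2cs$, and $\operatorname{tr}\mathcal J^{-1}=2+4s^2+O(s^4)$.

**Example 3.3 (logarithmic coordinates).** Let $W\in\mathbb R^k$ have finite location information, with scores $\psi_r$, and suppose $|W_r-W_s|\le L$ for all $r,s$. Put $X_r=\pm e^{W_r}$, with independent symmetric signs.

On $\mathcal A$, the form $\mathcal I(F)$ is the location information of $W$. The unit off-diagonal direction belonging to $\{r,s\}$ has score
$$\big[(X_s/X_r)(1+\psi_r)+(X_r/X_s)(1+\psi_s)\big]/\sqrt2,$$
with second moment at most $e^{2L}(2+\mathrm E\psi_r^2+\mathrm E\psi_s^2)$. The signs make these scores orthogonal to each other and to the diagonal ones. We use two cases.

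(a) Let $W=LT+Z(1,\dots,1)^\tau$ with $L\ge1$. Here $T\sim G$ has finite location information $\mathcal I_{\rm loc}(G)$ on $\mathcal A$ and satisfies $|T_r-T_s|\le1$, and $Z$ is an independent standard normal. Then
$$\bar{\mathcal I}(F)\le C_Ge^{2L},\qquad \operatorname{tr}\mathcal I(F)^{-1}\ge L^2\operatorname{tr}\mathcal I_{\rm loc}(G)^{-1}.$$

(b) Let the $W_r$ be i.i.d. with density $\frac2L\cos^2(\pi w/L)$ on $[-L/2,L/2]$, where $L\ge2\pi$. Then $\mathrm E\psi_r^2=4\pi^2/L^2$, condition (S) holds, and
$$\bar{\mathcal I}(F)\le4e^{2L},\qquad \operatorname{tr}\mathcal I(F)^{-1}\ge(k-1)L^2/(4\pi^2).$$

## 4. Main Theorem

In the location model, a lower bound on information requires a restriction on the spread. On an interval of length $L$, the least information is $4\pi^2/L^2$; see Huber (1974) and Bickel (1981). In the scale model, a multivariate problem of this kind emerges from a bound on $\bar{\mathcal I}$ alone.

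**Definition 4.1.** For $M>\lambda_*$, let
$$V_k(M)=\sup\{\operatorname{tr}\mathcal I(F)^{-1}: F\text{ satisfies (F)},\ \bar{\mathcal I}(F)\le M\},$$
and let $V_k^0(M)$ be the same supremum under the additional condition (S). Let
$$Q_k=\{t\in\mathcal A:|t_r-t_s|\le1\text{ for all }r,s\},\qquad \Gamma_k=\sup_G\operatorname{tr}\mathcal I_{\rm loc}(G)^{-1},$$
where $G$ ranges over the laws on $\mathcal A$ with finite location information and support in $Q_k$.

**Theorem 4.2.** *Let $k\ge2$.*

*(i) Under (F), $\mathcal I(F)$ is invertible and*
$$\operatorname{tr}\mathcal I(F)^{-1}\le\lambda_*^{-2}\operatorname{tr}\mathcal I(F).$$

*(ii) Under (F), for every $a\in\mathcal S$,*
$$\mathcal I(F;a)\ge\frac{4\operatorname{osc}(a)^2}{(\log\bar{\mathcal I}(F)+6)^2}.$$

*(iii) For fixed $k$,*
$$\lim_{M\to\infty}\frac{V_k(M)}{\log^2M}=\frac{\Gamma_k}4 .$$

**Remark 4.3.** (a) By Example 3.1, the constant in (i) is optimal. For $k=2$, (i) reads $\det\mathcal I(F)\ge1$.

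(b) By (ii), the positivity assumed in Ruckdeschel (2010, Proposition 7.6) is automatic for shape directions on any class that satisfies (F) with $\bar{\mathcal I}$ bounded. By Example 3.3, the squared logarithm cannot be improved, and finiteness alone gives no uniform bound.

(c) We have $(k-1)/(4\pi^2)\le\Gamma_k\le k/4$. The lower bound follows from (iii) and Example 3.3(b). The upper bound follows from $\mathcal I_{\rm loc}(G)^{-1}\preceq\operatorname{Cov}G$ and $|t|^2\le k/4$ on $Q_k$. As $Q_2$ is an interval of length $\sqrt2$, we get $V_2(M)\sim\log^2M/(8\pi^2)$. We do not evaluate $\Gamma_k$ for $k\ge3$.

## 5. Least Favorable Distributions

By Example 3.1, $V_k(M)\ge V_k^0(M)\ge V_*$ for all $M>\lambda_*$, and $V_*$ is the supremum over spherical laws. Theorem 4.2(iii) shows that other laws do worse for large $M$. For small $M$, the answer depends on the dimension.

### 5.1 Exact Optimality of Spherical Laws

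**Theorem 5.1.** *There is a universal $\kappa>1$ such that*
$$V_k(M)=V_*\qquad\text{for all }k\ge3\text{ and }\lambda_*<M\le\kappa\lambda_* .$$
*For all sufficiently large $k$ one may take $\kappa=1.05$. In contrast, $V_2(M)>V_*$ for every $M>\lambda_*$.*

**Remark 5.2.** This cannot be obtained by comparison with Tyler's estimator. Under (S), its sandwich covariance has trace $\frac k4\sum\beta_i/(1-\beta_i)^2$, where the $\beta_i$ are the eigenvalues of $a\mapsto k\mathrm Eq_a^2$. They sum to $k-1$, so by Jensen's inequality this trace is always *at least* $V_*$.

### 5.2 Bounds Uniform in the Dimension

**Theorem 5.3.** *For all $k\ge2$ and $M>\lambda_*$,*
$$V_k^0(M)\le\frac{k(k-1)}4+\frac k2(\log M+6)^2 .\tag{5.1}$$
*For $M\ge4e^{4\pi}$, also $V_k^0(M)\ge(k-1)\log^2(M/4)/(16\pi^2)$.*

*Hence $V_k^0(M)$ is within universal factors of $k^2+k\log^2M$. As $k\to\infty$, the ratio $V_k^0(M)/V_*$ tends to $1$ if $\log M=o(\sqrt k)$, and to $\infty$ if $\log M/\sqrt k\to\infty$.*

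We do not know the best $\kappa$ in Theorem 5.1, nor whether (5.1) holds without (S).

## Appendix A. Spherical Harmonics

Let $H_l$ be the space of harmonic homogeneous polynomials of degree $l$, and write $m=2l+k$. For $h\in H_l$, decompose
$$(x^\tau ax)\,h=h^++|x|^2h^0+|x|^4h^-,\qquad h^\pm\in H_{l\pm2},\quad h^0\in H_l .\tag{A.1}$$
On $\mathbb S$, put $Y_a=kq_a-2D_a$, so that $\mathcal J(a)=\|Y_a\sqrt f\|^2$. The product rule gives $2Y_a\phi=q_a\Delta_{\mathbb S}\phi-\Delta_{\mathbb S}(q_a\phi)$. Since $-\Delta_{\mathbb S}=l(l+k-2)$ on $H_l$,
$$Y_a=Y_a^++Y_a^-,\qquad Y_a^+h=m\,h^+,\qquad Y_a^-h=-(m-4)\,h^- .$$
For $h\ne0$ define quadratic forms on $\mathcal S$ by
$$P_h(a)=\|Y_a^+h\|^2/\|h\|^2,\qquad N_h(a)=\|Y_a^-h\|^2/\|h\|^2 .$$
Put $\nu_l=l(l-1)(m-4)/(m-2)$ for $l\ge2$, and $\nu_0=\nu_1=0$.

**Lemma A.1.** *For $0\ne h\in H_l$:*

*(a) $P_h-N_h\succeq\lambda_*\mathrm{id}$.*

*(b) If $l\ge2$, then $(m-4)P_h\succeq mN_h$.*

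*(c) $\operatorname{tr}N_h=\nu_l$ and $\operatorname{tr}(P_h+N_h)=k(k-1)+2l(l+k-2)$.*

*(d) $\sum_i\langle Y_{a_i}^+h,Y_{a_i}^-h'\rangle=0$ for every $h'\in H_{l+4}$ and every orthonormal basis $(a_i)$.*

*Proof.* (a) We use the Fischer inner product $\langle v,w\rangle_\circ=(v(\partial)w)(0)$, for which multiplication by $x_r$ is adjoint to $\partial_r$. On $H_l$ it equals $k(k+2)\cdots(k+2l-2)$ times the $L_2(\sigma)$ product (Axler et al., 2001, Theorem 5.14).

Normalize $\|h\|_\circ=1$. Put $v=(x^\tau ax)h$, $a(\partial)=\sum a_{rs}\partial_r\partial_s$, and
$$A=\textstyle\sum_r\|(a\nabla h)_r\|_\circ^2,\qquad B=\|a(\partial)h\|_\circ^2 .$$
The product rule gives
$$\|v\|_\circ^2=\langle h,a(\partial)v\rangle_\circ=2|a|^2+4A+B .$$
Applying the Euclidean Laplacian once and twice to (A.1) gives
$$\Delta v=4x^\tau a\nabla h=2m\,h^0+4(m-2)|x|^2h^-,\qquad a(\partial)h=(m-2)(m-4)h^- .$$
In degree $l$ the gradient has Fischer norm $\sqrt l$, and so does its adjoint. Hence $\|\Delta v\|_\circ^2\le16lA$.

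If $\Delta(|x|^2w)=cw$, then $\||x|^2w\|_\circ^2=\|cw\|_\circ^2/c$. Apply this to $w=h^0$, with $c=2m$. For $l\ge2$, apply it also to $w=|x|^2h^-$, with $c=4(m-2)\ge2m$. The terms of (A.1) are orthogonal, as are those of $\Delta v$, so
$$\|v-h^+\|_\circ^2\le\|\Delta v\|_\circ^2/(2m)\le4A,\qquad\text{hence}\qquad\|h^+\|_\circ^2\ge2|a|^2+B .$$
Converting the norms, we obtain
$$P_h(a)=\frac m{m+2}\|h^+\|_\circ^2,\qquad N_h(a)=\frac{m-4}{m-2}B\le\frac m{m+2}B,$$
where $N_h=B=0$ for $l\le1$. Thus $P_h(a)-N_h(a)\ge2m|a|^2/(m+2)\ge\lambda_*|a|^2$.

(b) Integration by parts gives
$$m\|h^+\|^2-(m-4)\|h^-\|^2=\langle Y_ah,q_ah\rangle=\int h^2D_aq_a\,d\sigma\ge0.\tag{A.2}$$

(c) The Hessian of $h$ has trace zero. So the sum of $B$ over an orthonormal basis is $\sum_{r,s}\|\partial_r\partial_sh\|_\circ^2=l(l-1)$, which gives $\operatorname{tr}N_h$. Summing (A.2) and using (2.2) gives $\operatorname{tr}P_h=m(k-1)+ml(l-1)/(m-2)$, the last term being absent for $l\le1$. Now add the two traces.

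(d) The sum is a multiple of $\sum_i\langle q_{a_i}h,q_{a_i}h'\rangle=(1-1/k)\langle h,h'\rangle=0$. ∎

## Appendix B. Proofs

### B.1 Preparations

**Lemma B.1.** *Under (F), there are smooth positive densities $f_n$ on $\mathbb S$ and forms $\mathcal I_n\to\mathcal I(F)$ such that the information $\mathcal J_n$ of $f_n$ satisfies*
$$\mathcal J_n\preceq\mathcal I_n\preceq\bar{\mathcal I}(F)\,\mathrm{id}.$$
*If $F$ satisfies (S), so do the $f_n$.*

*Proof.* Let $\mu=\mathcal L(X/|X|)$. Insert $\phi(x/|x|)\chi(\varepsilon\log|x|)$ into (2.1), with $\phi$ smooth and $\chi$ a cutoff with $\chi(0)=1$. Letting $\varepsilon\to0$ gives
$$\Big(\int D_a\phi\,d\mu\Big)^2\le\mathcal I(F;a)\int\phi^2d\mu.$$
Let $\rho_n$ be a smooth positive approximate identity on $SO(k)$. The mixture $\int R(\mu)\rho_n(R)\,dR$ has a smooth positive density $f_n$ and inherits (S). By Cauchy–Schwarz, it satisfies the same inequality with $\mathcal I_n(a)=\int\mathcal I(F;R^\tau aR)\rho_n(R)\,dR$. Take for $\phi$ the score of $f_n$. ∎

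It therefore suffices to prove Theorem 4.2(i), (ii) and all upper bounds on $V_k$ and $V_k^0$ for the information $\mathcal J$ of a smooth positive density $f$. We write $\lambda_i$ for its eigenvalues and $a_i$ for orthonormal eigenvectors.

**Lemma B.2.** *Let $U,U_1,\dots,U_j$ be i.i.d. with density $f$, and let $\phi$ be bounded and measurable. Suppose that $s\mapsto\phi(e^{sa}U_1,\dots,e^{sa}U_j)$ is almost surely Lipschitz with a fixed constant, and has a derivative $D_a\phi$ at $0$. Then*
$$(\mathrm ED_a\phi)^2\le j\,\mathcal J(a)\,\mathrm E\phi^2.\tag{B.1}$$
*Moreover, $|\Pr(e^{sa}U\in C)-\Pr(U\in C)|\le|s|\mathcal J(a)^{1/2}$ for every Borel cone $C$.*

*Proof.* The direction of $e^{sa}U$ has a density $f_s$, smooth in $(s,u)$, with $\partial_sf_s|_{s=0}=\Lambda_af$. Differentiate the expectation of $\phi$ and apply Cauchy–Schwarz. For the second claim, the group property gives $\int|\partial_sf_s|\,d\sigma=\mathrm E|\Lambda_a|$ for all $s$. ∎

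**Lemma B.3.** *Let $\mathcal J\preceq M\,\mathrm{id}$ with $M\ge1$. Let $y_1,y_2$ be two coordinates of $U$ in any orthonormal basis, and put $t=\log|y_1/y_2|$. Then $\Pr(|t|\ge r)\le3\sqrt M\,e^{-r}$ for all $r\ge0$.*

*Proof.* Let $z=2y_1y_2/(y_1^2+y_2^2)$, so that $|z|=1/\cosh t$. Let $b$ have entries $b_{12}=b_{21}=1$ and zeros elsewhere. Then $D_bz=2(1-z^2)$ and $\mathcal J(b)\le2M$. Apply (B.1) to $z\cosh r$, truncated at $\pm1$:
$$\frac{2\sinh^2r}{\cosh r}\Pr(|t|\ge r)\le\sqrt{2M}.$$
This gives the claim for $r\ge1$. For $r<1$ the bound exceeds $1$. ∎

### B.2 Proof of the Main Theorem

**Proof of (i).** The argument is of the commutator type of Robertson (1929). Let $g=\sqrt f$ and $Z_a=Y_a^+g-Y_a^-g$. Expand $g=\sum g_l$ with $g_l\in H_l$. The $Y_a^+g_l$ are mutually orthogonal, and so are the $Y_a^-g_l$. Hence Lemma A.1(a) gives
$$\langle Y_ag,Z_a\rangle=\|Y_a^+g\|^2-\|Y_a^-g\|^2\ge\lambda_*|a|^2 .$$
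By Cauchy–Schwarz, $\lambda_*^2\le\lambda_i\|Z_{a_i}\|^2$. By Lemma A.1(d),
$$\textstyle\sum_i\|Z_{a_i}\|^2=\sum_i\|Y_{a_i}g\|^2=\operatorname{tr}\mathcal J .$$
Divide the former inequality by $\lambda_i$ and sum. ∎

**Proof of (ii).** Let $\mathcal J\preceq M\,\mathrm{id}$. By (i), $M\ge\lambda_*\ge1$. In Lemma B.3, take the coordinates belonging to the largest and smallest eigenvalues of $a$. Then $D_at=\operatorname{osc}(a)$, and (B.1), applied to truncations of $t$, gives $\operatorname{osc}(a)^2\le\mathcal J(a)\mathrm Et^2$.

By Lemma B.3, $|t|$ is stochastically smaller than $\log(3\sqrt M)$ plus a standard exponential variable. Thus $(\mathrm Et^2)^{1/2}\le\log(3\sqrt M)+\sqrt2\le\frac12\log M+3$. ∎

**Proof of (iii).** The lower bound is Example 3.3(a).

For the upper bound, take densities $f_n$ with $\mathcal J_n\preceq e^{2L_n}\mathrm{id}$ and $L_n\to\infty$, and let $U\sim f_n$. Pass to a subsequence realizing $\limsup L_n^{-2}\operatorname{tr}\mathcal J_n^{-1}$ along which $a_{n,i}\to a_i$ and $L_n^2\lambda_{n,i}\to\gamma_i$. By (ii), $\gamma_i\in(0,\infty]$. Let $\gamma_1,\dots,\gamma_{p_0}$ be the finite limits. We may assume $p_0\ge1$, and must show
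$$\textstyle\sum_{i\le p_0}1/\gamma_i\le\Gamma_k .\tag{B.2}$$

**The limit directions commute:** Draw $k$ independent copies of $U$, and let $\Pi_j$ be the orthogonal projection onto the span of the first $j$. Then $D_a\operatorname{tr}(a\Pi_j)=|a\Pi_j-\Pi_ja|^2$, in the Frobenius norm. By (B.1),
$$\mathrm E|a_{n,i}\Pi_j-\Pi_ja_{n,i}|^2\le j\lambda_{n,i}^{1/2}\to0\qquad(i\le p_0).$$
By compactness, some complete flag of projections commutes with $a_1,\dots,a_{p_0}$. After a rotation, these matrices lie in $\mathcal A$.

**Blocks:** Partition $\{1,\dots,k\}$ into the maximal blocks $c$ on which each of $a_1,\dots,a_{p_0}$ has a constant diagonal. For $\xi\in\mathbb R^{p_0}$, put $a(\xi)=\sum\xi_ia_i$ and $a_n(\xi)=\sum\xi_ia_{n,i}$. Then
$$L_n^2\mathcal J_n(a_n(\xi))\to\textstyle\sum\gamma_i\xi_i^2 .\tag{B.3}$$
Call $\xi$ *generic* if $a(\xi)$ takes different values $\eta_c$ on different blocks. Such $\xi$ are dense.

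For generic $\xi$, let $P_c$ be the spectral projection of $a_n(\xi)$ for the eigenvalues that tend to $\eta_c$. It converges to the coordinate projection onto $c$. A nonzero row vector $\ell=\ell P_c$ is said to have *type $c$*.

We shall show that $|P_cU|$ is asymptotically independent of $\xi$. Convergence of the projections is not enough for this, since the coordinates of $U$ may differ by factors as large as $e^{L_n}$.

**Different types have different sizes:** Let $\ell,\tilde\ell$ depend arbitrarily on $n$ and have types $c\ne d$. We claim that for every $R$,
$$\Pr\big(\,\big|\log|\ell U/\tilde\ell U|\,\big|\le R\big)\to0.\tag{B.4}$$
Take any points $x_n$ at which neither $\ell$ nor $\tilde\ell$ vanishes. The function $s\mapsto e^{-s\eta_c}\ell e^{sa_n(\xi)}x_n$ solves a monic linear differential equation of order at most $k$, whose other coefficients tend to $0$. After normalization of its initial data, it converges along a subsequence to a nonzero polynomial $\pi$ of degree less than $k$. In the same way $\tilde\ell$ yields a polynomial $\tilde\pi$.

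Put $\delta=\eta_c-\eta_d$. Up to additive constants depending on $n$, the logarithm in (B.4), evaluated at $e^{sa_n(\xi)}x_n$, converges for almost all $s$ to
$$\delta s+\log|\pi(s)/\tilde\pi(s)|.$$
Remove the intervals of radius $4k/|\delta|$ around the real parts of the roots of $\pi\tilde\pi$. On the at most $2k+1$ remaining intervals, this function has derivative at least $|\delta|/2$ in modulus. So the time it spends in any interval of length $2R$ is bounded by a constant $C=C(k,\delta,R)$.

Fix $S>0$. Along a further subsequence the additive constants converge in $[-\infty,\infty]$. By Fatou's lemma, the orbit of $x_n$ then spends time at most $C+o(1)$ during $[0,S]$ in the cone described by (B.4). As the $x_n$ were arbitrary, this holds uniformly in the starting point. By Fubini, Lemma B.2 and (B.3), the probability in (B.4) is at most $C/S+o(1)$. Now let $S\to\infty$.

**Independence of $\xi$:** Let $P'_c$ belong to a second generic $\xi'$, and let $\ell$ have type $c$ for $\xi$. Consider $\ell$ and the finitely many nonzero alternating products $\ell P'_{d_1}P_{d_2}P'_{d_3}\cdots$ with at most $2k$ projections.

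By (B.4), there are $R_n\to\infty$ such that the following event has probability tending to $1$: any two of these vectors which have different types, both for $\xi$ or both for $\xi'$, take values at $U$ whose moduli differ by a factor of at least $e^{R_n}$.

On this event, put $\ell_0=\ell$. Given $\ell_j$, write it as $\sum_d\ell_jP'_d$ for even $j$ and as $\sum_d\ell_jP_d$ for odd $j$. Let $\ell_{j+1}$ be the summand of largest modulus at $U$. It dominates the others, so
$$\ell_jU=(1+o(1))\,\ell U\qquad(j\le2k),\tag{B.5}$$
uniformly on the event. For large $n$, all $\ell_j$ with even $j$ therefore have type $c$, and all with odd $j$ have one common type $d$. Thus $\ell_{2j}=\ell B^j$ with $B=P'_dP_c$.

If $d\ne c$, then $B\to0$, and the Cayley–Hamilton theorem gives $B^k=\sum_{j<k}o(1)B^j$. This contradicts (B.5) for $j=2k$. Hence $d=c$, and $\ell P'_cU/\ell U\to1$ in probability.

Apply this to an orthonormal basis of the range of $P_c$. Since $P_c-P_c'\to0$, we obtain
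$$|P'_cU|/|P_cU|\to1\quad\text{in probability}.\tag{B.6}$$

**Passage to the location model:** Form the vector whose coordinates in block $c$ equal $L_n^{-1}\log|P_cU|$, and let $T_n(\xi)$ be its projection onto $\mathcal A$. By Lemma B.3, applied in an eigenbasis of $a_n(\xi)$, the distance of $T_n(\xi)$ from $Q_k$ tends to $0$ in probability. Along a subsequence, $T_n(\xi)$ converges in law to some $G$ on $Q_k$. By (B.6), the same subsequence and the same $G$ serve for all generic $\xi$.

We have $D_{a_n(\xi)}\big(L_nT_n(\xi)\big)\to a(\xi)$ uniformly. So (B.1), applied to $\varphi(T_n(\xi))$, and (B.3) give
$$\Big(\int\nabla\varphi\cdot a(\xi)\,dG\Big)^2\le\sum_i\gamma_i\xi_i^2\int\varphi^2dG,\qquad\varphi\in\mathcal C_c^1(\mathcal A).$$
By continuity this holds for all $\xi$.

Let $T\sim G$, and let $T^0$ be independent of $T$, with values in $Q_k$ and finite location information. The law $G_\varepsilon$ of $(1-\varepsilon)T+\varepsilon T^0$ is admissible in Definition 4.1. Convolution does not increase information, so $\mathcal I_{\rm loc}(G_\varepsilon;a_i)\le\gamma_i/(1-\varepsilon)^2$. Since the $a_i$ are orthonormal,
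$$\Gamma_k\ge\sum_{i\le p_0}\frac1{\mathcal I_{\rm loc}(G_\varepsilon;a_i)}\ge(1-\varepsilon)^2\sum_{i\le p_0}\frac1{\gamma_i}.$$
Letting $\varepsilon\to0$ proves (B.2). ∎

### B.3 Proofs of Section 5

**Proof of Theorem 5.1.** The claim for $k=2$ follows from Examples 3.1 and 3.2.

Let $k\ge3$, and put $\omega=1/\kappa$ and $K=p\lambda_*=k(k-1)$. Suppose that all $\lambda_i\le\kappa\lambda_*$, but $\sum\lambda_*/\lambda_i>p$. Choose $w_i\in[\omega,\lambda_*/\lambda_i]$ with $\sum w_i=p$. Then $\sum w_i^2\lambda_i<K$. We derive the opposite inequality for $\omega$ close to $1$.

**A bound in each degree:** Write $\sqrt f=\sum g_l$, with $g_l=0$ for $l<0$. For fixed $j\ge0$, let $y_i=Y_{a_i}^+g_{j-2}$ and $z_i=Y_{a_i}^-g_{j+2}$, and put
$$E_j=\sum_iw_i^2\|y_i+z_i\|^2,\quad C_j=\sum_iw_i(\|y_i\|^2-\|z_i\|^2),\quad S_j=\sum_i(\|y_i\|^2+\|z_i\|^2).$$
Then $\sum_jE_j=\sum_iw_i^2\lambda_i$. By Lemma A.1(d), $S_j=\sum_i\|y_i\pm z_i\|^2$. So $E_j=r^2S_j$ for some $r\ge\omega$, and $C_j\le rS_j$ by Cauchy–Schwarz. Since $r^2\ge2r-1$, every $\alpha_j\in[0,1]$ gives
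$$E_j\ge2\alpha_jC_j+\big(2\omega(1-\alpha_j)-1\big)S_j .\tag{B.7}$$

**Summation:** Suppose that $\alpha_{l+2}P_h-\alpha_{l-2}N_h\succeq b_l\,\mathrm{id}$ for all $0\ne h\in H_l$. Sum (B.7) over $j$ and collect the terms involving $g_l$. Write $w_i=\omega+(w_i-\omega)$ and use Lemma A.1(c). These terms then total at least
$$\|g_l\|^2\big[(2\omega-1)\big(K+2l(l+k-2)\big)-4\omega\alpha_{l-2}\nu_l+2(1-\omega)pb_l\big].$$
As $\sum\|g_l\|^2=1$, it suffices to achieve, for all $l$,
$$(2\omega-1)\,l(l+k-2)\ge2\omega\alpha_{l-2}\nu_l+(1-\omega)(K-pb_l).\tag{B.8}$$

**Fixed $k\ge3$:** Take $\alpha_2=1$ and all other $\alpha_j=0$. We may use $b_0=\lambda_*$, $b_4=-\nu_4$, and $b_l=0$ otherwise. For $l=0$, (B.8) is an equality. For $l\ne0,4$, it holds once $2\omega-1\ge(1-\omega)k$. For $l=4$ and $\omega=1$, it reads
$$(k+2)(k+6)\ge6(k+4),$$
which is strict for $k\ge3$. So (B.8) holds for all $l$ with some $\omega=\omega_k<1$.

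**Large $k$:** Take $\omega=0.95$ and $\alpha_j=\min\{1,(3k/(4j+2k))^{1/2}\}$.

If $l\le k/4-2$, the weights involved equal $1$, and Lemma A.1(a) allows $b_l=\lambda_*$. Then (B.8) follows from $\nu_l\le l(l-1)$ and $0.9(l+k-2)\ge1.9(l-1)$.

If $l>k/4-2$, then $\alpha_{l-2}/\alpha_{l+2}\le\big((m+4)/(m-4)\big)^{1/2}\le m/(m-4)$. So Lemma A.1(b) allows $b_l=0$. With $x=(l-1)/k$,
$$2\omega\alpha_{l-2}\nu_l\le1.9\sqrt{3/2}\;lk\,\frac{x}{\sqrt{1+2x}}\le0.73\,l(l+k-1).$$
Here we used that the concave function $x/\sqrt{1+2x}$ lies below its tangent at $3/2$, and hence below $\frac5{16}(1+x)$. Uniformly in these $l$, the left side of (B.8) exceeds the first term on the right by at least
$$(0.17-o(1))\,l(l+k)\ge\big(0.17\cdot\tfrac5{16}-o(1)\big)k^2 .$$
For large $k$ this is more than $0.05K$, as required.

Only finitely many $k$ remain, so one $\kappa>1$ serves for all $k\ge3$. ∎

**Proof of Theorem 5.3.** Let $f$ satisfy (S) and $\mathcal J\preceq M\,\mathrm{id}$. Put $\beta_i=k\mathrm Eq_{a_i}^2$, so that $\sum\beta_i=k-1$ by (2.2). By (S), $\mathrm ED_{a_i}q_{a_i}=2(1-\beta_i)/k$. Applying (B.1) to Tyler's score $q_{a_i}$ gives $(1-\beta_i)^2/\lambda_i\le k\beta_i/4$. As $1\le(1-\beta_i)^2+2\beta_i$,
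$$\operatorname{tr}\mathcal J^{-1}\le\frac{k(k-1)}4+2k\,\mathrm E\sum_i\frac{q_{a_i}(U)^2}{\lambda_i}.$$
For $a\in\mathcal S$ we have $|q_a(u)|\le\operatorname{osc}(a)$. Hence Theorem 4.2(ii) gives, for every $u\in\mathbb S$,
$$\sum_i\frac{q_{a_i}(u)^2}{\lambda_i}=\sup_{a\ne0}\frac{q_a(u)^2}{\mathcal J(a)}\le\frac{(\log M+6)^2}4 .$$
This proves (5.1). The lower bound is Example 3.3(b) with $M=4e^{2L}$. The remaining claims follow from $V_k^0(M)\ge V_*\ge k^2/4$ and $V_*\sim k^2/4$. ∎
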